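# Nested Junction Inequalities and Facets for Multi Product Capacitated Lot-Sizing with Changeover Costs

Claude

*Autonomous unpublished manuscript*

| Subject Category | Descriptive Phrase |
|---|---|
| 1. Programming, integer | Multi item facets and their separation |
| 2. Inventory/Production | Discrete lot-sizing on one machine with changeovers |

## Abstract

Magnanti and Sastry linked the items of a discrete lot-sizing problem by junction inequalities, which use a linear order of the items and at most one junction per item. We prove a validity theorem for items ordered by any rooted tree, with any number of disjoint junctions of any lengths. Each earlier junction inequality whose parts satisfy a natural single item condition is the sum of a new inequality and a single item inequality. For a basic subclass, and when demands are sufficiently far apart, we show that our right-hand side is best possible and give facet conditions, which are necessary and sufficient for stars under stated regularity assumptions. Basic inequalities with a bounded number of junctions can be separated in polynomial time, whereas separation of the simplest class of Magnanti and Sastry is NP-complete. In the worst case, a linear relaxation that implies the new facets has exponential size.

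---

This paper takes up the multi item inequalities of Magnanti and Sastry (1992). Their validity theorems order the items linearly, give one junction to every item but the first, and tie the junction lengths to the demands. They did not show that these inequalities are facets, and their separation procedure is a heuristic. They closed by asking for several junctions per item, for more general junctions, and for a solution of the separation problem.

Our main result, Theorem 1, removes all three restrictions. It also introduces junctions that are shared by a set of items, and these strengthen the earlier inequalities even for two items. Under the spacing and regularity conditions of Theorem 5, the new class contains facets that do not follow from the earlier inequalities, even when those are combined with all single item inequalities and all inequalities in the setup and changeover variables alone.

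Most polyhedral work on this model builds on single item structure: see Magnanti and Vachani (1990), van Hoesel and Kolen (1994), van Eijl and van Hoesel (1997), Magnanti and Sastry (2002) and Miller and Wolsey (2003). The closest later multi item results known to us are the following. Constantino (1996) linked the setups and changeovers of all items in two consecutive periods, and we borrow his use of $y-z$ to record that a setup continues. Gicquel and Minoux (2015) gave inequalities for the model with sequence-dependent costs, based on conflicts between products that need the machine at the same time.

Section 1 states the model. Section 2 develops the inequalities, and Section 3 compares them with the earlier ones. Sections 4 and 5 treat separation and facets.

## 1. Problem Formulation

One machine makes $P$ items over $T$ periods, at most one unit per period. Item $k$ has $n_k\ge1$ unit demands, due in periods $t_{k,1}<\dots<t_{k,n_k}$. We put $t_{k,0}=0$ and call $(t_{k,j-1},t_{k,j}]$ its $j$th *demand interval*. The binary variables $w_{ki}$, $y_{ki}$ and $z_{ki}$ indicate production, setup and changeover, with $y_{k0}=0$. We write $w_k(A)=\sum_{i\in A}w_{ki}$, and similarly for other variables. The problem is to minimize a linear cost over the set $X$ of binary solutions of

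$$w_k([1,t_{k,j}])\ge j,\qquad w_k([1,T])=n_k,\qquad w_{ki}\le y_{ki},\qquad z_{ki}\ge y_{ki}-y_{k,i-1},$$
$$\sum_k y_{ki}\le1,\qquad \sum_k z_{ki}\le1 .$$

A *schedule* is a point of $X$ with exact changeovers, that is, with $z_{ki}=y_{ki}(1-y_{k,i-1})$. Let $X^*$ be the set of schedules. A period is *idle* if no item is set up in it. Item $k$ *continues* in period $i$ if $y_{k,i-1}=y_{ki}=1$. Put $x_{ki}=y_{ki}-z_{ki}$. Then

$$x_{ki}\le y_{k,i-1}\,y_{ki}\ \text{ on } X,\ \text{ with equality on } X^*. \tag{1}$$

**Example 1.** The first inequality of Magnanti and Sastry (1992) is
$$w_{2,1}+z_2([2,t_{2,1}])+w_1([3,t_{1,1}])\ge1 .$$
It is the sum of the single item inequality $w_{2,1}+y_{2,2}+z_2([3,t_{2,1}])\ge1$ and the inequality $w_1([3,t_{1,1}])\ge x_{2,2}$. The latter holds because item 1 must be made later if item 2 occupies periods 1 and 2. The demand for item 2 plays no part in this argument, so in fact $w_1([3,t_{1,1}])\ge\sum_{k\ne1}x_{k,2}$.

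## 2. Nested junction inequalities

Choose disjoint sets of items $R$ and $Q$, and a tree on $R\cup\{0\}$ with root $0$. Choose pairwise disjoint intervals of periods, called *junctions*, and assign each to a node, its *owner*. A node may own any number of junctions. The items of $Q$ share the junctions of the root. Ancestors and descendants are always meant to be proper. For a node $v$ and an item $r\in R$, define:

- $O_v$, the set of periods in the junctions of $v$, omitting the first period of each junction;
- $G_r$, the union of the junctions of the ancestors of $r$;
- $\kappa_v(U)$, the largest number of junctions of $v$ whose total length is at most $U$.

For each $r\in R$, choose an integer $m_r\ge0$ and an affine function $e_r$ of the variables of item $r$, such that the single item inequalities

$$e_r\ge0,\qquad e_r+w_r(G_r)+x_r(O_r)\ge m_r \tag{S}$$

are valid for $X$. Working upward from the leaves, let $U_v$ be the sum of $u_r$ over the children $r$ of $v$, where

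$$u_r=\max\{0,\ U_r+m_r-|O_r|-\kappa_r(U_r)\}.$$

Finally, let $\delta=U_0-|O_0|-\kappa_0(U_0)$. The *nested junction inequality* is

$$F:=\sum_{r\in R}e_r-\sum_{k\in Q}x_k(O_0)\ \ge\ \delta. \tag{NJ}$$

**Theorem 1.** *If (S) holds for every $r\in R$, then (NJ) is valid for $X$.*

**Proof.** Fix a point of $X$, and give each item $r\in R$ a supply of $m_r$ tokens. Place as many as possible, one per period, on periods of $G_r$ in which $r$ is produced (*guest tokens*) and on periods of $O_r$ in which $r$ continues (*owner tokens*). By (1) and (S), at most $e_r$ tokens of $r$ remain unplaced.

Place an extra owner token on each period of $O_0$ in which an item of $Q$ continues. The number $\theta$ of extra tokens is at least $\sum_{k\in Q}x_k(O_0)$. A token lies only where its item is set up, so no period has two tokens. We use the following observation.

(∗) *If a junction has an owner token, then the period just before its first owner token lies in the junction, is not idle, and has no token.*

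Indeed, that period is set up for the owner, or for an item of $Q$, and such an item has no guest tokens in this junction.

Call a junction *full* if all its periods have tokens. By (∗), a full junction holds only guest tokens. Let $V_v$ be the number of tokens of descendants of $v$ that do not lie in junctions of descendants of $v$. All guest tokens in the junctions of $v$ are among these, so at most $\kappa_v(V_v)$ junctions of $v$ are full. Hence

$$\text{the junctions of } v \text{ hold at most } |O_v|+\kappa_v(V_v)\text{ tokens.} \tag{2}$$

Since $\kappa_v(U+1)\le\kappa_v(U)+1$, the function $U-\kappa_v(U)$ is nondecreasing on the nonnegative integers.

We show by induction that $V_v\ge U_v$. Both are zero at a leaf. Let $r$ be a child of $v$, and count the tokens of the subtree rooted at $r$ that lie in no junction of that subtree. By (2) and the induction hypothesis, there are at least
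$$\max\{0,\ V_r+m_r-|O_r|-\kappa_r(V_r)\}\ \ge\ u_r$$
of them. They cannot lie in junctions of another child's subtree, so summing over the children gives $V_v\ge U_v$.

By (2) at the root, at least $V_0+\theta-|O_0|-\kappa_0(V_0)\ge\delta+\theta$ tokens are unplaced. Thus $\sum_re_r\ge\delta+\theta$, which gives (NJ). ∎

**Remark.** The proof uses (S) only at the point under consideration. Moreover, (NJ) is immediate at a point where some $e_r\ge\delta+|O_0|$. The second inequality of (S) is therefore needed only where $e_r<\delta+|O_0|$, which allows large coefficients in $e_r$ to be reduced.

We next describe the simplest choice of $e_r$. Take $0\le j_r<q_r\le n_r$ such that the junctions of $r$ and of its ancestors lie in demand interval $j_r+1$ of item $r$. Put

$$N_r=[1,t_{r,q_r}]\setminus(G_r\cup O_r),\qquad e_r=w_r(N_r)+z_r(O_r)-j_r,\qquad m_r=q_r-j_r .$$

Condition (S) holds because $N_r\supseteq[1,t_{r,j_r}]$ and $y_r(O_r)\ge w_r(O_r)$. If every $e_r$ has this form, we call (NJ) *basic*.

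We say that the demands are *well spaced* if every demand interval of every item has at least $P+2$ periods outside the junctions.

**Lemma 1.** *If the demands are well spaced, they can be assigned to distinct periods, each in its own demand interval, avoiding all junctions and any two prescribed periods.*

**Proof.** Each demand has at least $P$ admissible periods, and each period is admissible for at most $P$ demands. Hall's theorem applies. ∎

**Theorem 2.** *Suppose that (NJ) is basic, that the demands are well spaced, and that $Q\neq\emptyset$ or $O_0=\emptyset$. Then some schedule has $F=\delta$, so the right-hand side is best possible.*

**Proof.** Work upward from the leaves. Item $r$ receives $U_r$ unscheduled units from its children and has $m_r$ units of its own. Fill its $\kappa_r(U_r)$ shortest junctions with received units.

In each of its other junctions, fill the periods after the first from left to right while units remain, using units of $r$ before received units. If a unit of $r$ is used, set up $r$ in the first period as well, so that $z_r(O_r)=0$. Exactly $u_r$ units remain, and they pass to the parent.

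At the root, fill the $\kappa_0(U_0)$ shortest junctions. If $Q\ne\emptyset$, set up one item of $Q$ throughout the other root junctions, without producing.

The units of $r$ now scheduled meet its demands $j_r+1,j_r+2,\dots$ on time. Meet all other demands by Lemma 1. Then $\sum_r e_r$ equals $U_0$ minus the total length of the filled root junctions, and each other root junction $B$ contributes $-(|B|-1)$ to $F$. Hence $F=\delta$. ∎

**Example 2.** Let all demands fall after period 14, and let $j_r=0$ and $Q=\{5\}$. Items 1 and 2 are children of item 3, and items 3 and 4 are children of the root. Take $(m_1,m_2,m_3,m_4)=(1,2,3,1)$. Item 3 owns $\{2,3\}$, $\{5,6\}$ and $\{8,9\}$, whose union we call $A$. The root owns $B=[11,14]$. Then $u_3=3+3-3-1=2$, $U_0=3$ and $\delta=0$. The basic inequality is

$$
\begin{aligned}
&w_1([1,t_{1,1}]\setminus(A\cup B))+w_2([1,t_{2,2}]\setminus(A\cup B))+w_4([1,t_{4,1}]\setminus B)\\
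&\quad+w_3([1,t_{3,3}]\setminus(\{3,6,9\}\cup B))+z_3(\{3,6,9\})\ \ge\ \sum_{i=12}^{14}(y_{5,i}-z_{5,i}).
\end{aligned}
$$

## 3. Strengthening the earlier inequalities

The junction inequalities of Magnanti and Sastry (1992) use items $1,\dots,p$. Each item $r\ge2$ has one junction $B_r$, of length $l_r+1$, which all lower items skip. With $m_r=q_r-j_r$, their conditions include $m_{r-1}\le l_r\le m_r$. The inequalities have the form

$$\sum_{r=1}^pf_r\ \ge\ \sum_{r=1}^pq_r-\sum_{r=2}^pl_r, \tag{JI}$$

where $f_r$ is a nonnegative combination of the variables of item $r$.

Their first class, called (VI), has this form with $m_r=l_r=1$ and
$$f_r=w_r([1,t_{r,q_r-1}])+w_r(W_r)+y_r(Y_r)+z_r(Z_r).$$
Here $W_r$, $Y_r$ and $Z_r$ partition the periods of demand interval $q_r$ that $r$ does not skip. The first period of $B_r$ is in $W_r$ and the second is in $Z_r$. Every other period of $Z_r$ is immediately preceded by a period of $Y_r\cup Z_r$.

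Form the path in which $r$ is the child of $r+1$ and $p$ is the child of the root. Let $r$ own $B_r$, and put $e_r=f_r-j_r$.

**Proposition 1.** *Let $p\ge2$. Every inequality (VI), and every inequality (JI) whose functions $e_r$ satisfy (S), is the inequality (NJ) of this path with $Q=\emptyset$. It is also the sum of the single item inequality $e_p+x_p(O_p)\ge m_p$ and the inequality (NJ) obtained by moving $p$ from $R$ to $Q$ and giving $B_p$ to the root.*

**Proof.** We first check (S) for (VI), using the standard single item argument (see Wolsey 1989). Clearly $e_r\ge0$. Adding $w_r(G_r)+x_r(O_r)$ charges $w$ in the skipped periods and moves the second period of $B_r$ to $Y_r$. We must show that the result is at least 1.

This is clear if $q_r$ units are made by period $t_{r,q_r-1}$. Otherwise a unit is made in some period $i$ of demand interval $q_r$. If $i\notin Z_r$, its term equals 1. If $i\in Z_r$, there is $i'\in Y_r$ with $(i',i]\subseteq Z_r$, and $y_{ri'}+z_r((i',i])\ge y_{ri}=1$.

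Now consider the recursion. We have $u_1=m_1$. If $u_{r-1}\le m_{r-1}$, then $u_{r-1}\le l_r$, so $\kappa_r(u_{r-1})=0$ and $u_r=u_{r-1}+m_r-l_r\in[0,m_r]$. Hence $\delta=u_p=\sum m_r-\sum l_r$, which gives (JI).

After $p$ is moved to $Q$, (NJ) reads $\sum_{r<p}e_r-x_p(O_p)\ge u_{p-1}-l_p$, where $O_p$ keeps its old meaning. Adding the single item inequality gives (JI). ∎

These earlier inequalities are thus redundant once (NJ) and the single item inequalities are present. On $X^*$ we may strengthen them again by adding every unused item to $Q$, since $x\ge0$ there.

**Remark.** Magnanti and Sastry also allow $b$ periods to be skipped by all items, at a cost of $b$ on the right-hand side. Such inequalities follow from (NJ) by subtracting $\sum_{r\in R}w_{ri}\le1$ for these periods, provided that (S) holds before the terms are removed.

We use (S) in place of their compensation conditions because their skip condition (MIS), as printed, does not ensure validity. Let item 1 be due in periods 10 and 20, and item 2 in periods 15, 25, 35 and 45. Skip period 1 and take $B_2=\{2,3,4\}$. Condition (MIS) asks for compensation of at most $q_1-b=1$ from item 1, so it admits
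$$y_{1,5}+z_{1,6}+w_1([7,20])+w_{2,2}+z_{2,3}+z_{2,4}+w_2([5,45])\ge3.$$
Set up item 2 in periods 1 to 4 and 7, and produce it in periods 1, 3, 4 and 7. Produce item 1 in periods 5 and 6. The left-hand side is then 2.

## 4. Separation Problem

**Theorem 3.** *For each fixed $c$, a most violated basic inequality (NJ) with at most $c$ junctions can be found in time polynomial in $P$ and $T$. The search ranges over all sets $R$ and $Q$ and all trees.*

**Proof.** An item without junctions has $u_r=U_r+m_r$. Attaching its children to its parent therefore does not change the inequality, and we may assume that all such items are leaves.

Enumerate the junctions, their owners, the tree on the owners and the root, and the indices $j_r,q_r$ of the owning items. There are $(PT)^{O(c)}$ possibilities.

Each remaining item is omitted, is put in $Q$, or becomes a leaf below one of at most $c+1$ nodes with admissible indices $j_r,q_r$. Its contribution to $F$ at the given point depends only on its own choice. The number $\delta$ depends only on the total of the $m_r$ attached to each of these nodes. Dynamic programming over the items finds the least value of $F$ for each of the at most $(PT+1)^{c+1}$ vectors of totals. We then compare each value with its $\delta$. ∎

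Without a bound on the number of junctions, even the class (VI) is hard to separate.

**Theorem 4.** *It is NP-complete to decide whether a given rational point violates an inequality (VI) for some ordered subset of the items. This holds even if each item has one demand and the point satisfies the linear relaxation and all inequalities valid for the single item problems.*

**Proof.** A violated inequality is a certificate. For hardness we use the feedback arc set problem (Karp 1972). Given a simple digraph on $n\ge2$ vertices and an integer $0\le K<n(n-1)$, it asks for an ordering in which at most $K$ arcs go from a higher to a lower vertex.

Take one item for each vertex and two more items, $s$ and $h$. Each has one demand, in period $T=2n+3$. Split the first $2n+2$ periods into consecutive pairs, called *slots*, one for each item other than $s$.

An item *stays home* if it is set up in both periods of its own slot and produced in the second. It *visits* a slot if it is set up and produced in just one period of that slot. The weight of a visit is always divided equally between the two periods. Let $\varepsilon=1/(2n^3)$ and $\eta=(K+1)\varepsilon\le1/(2n)$. Define the point by the following convex combinations of single item schedules.

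- Item $s$ visits each vertex slot with weight $1/n$.
- Vertex $r$ visits the slot of $h$ with weight $1/n$, and the slot of $k$ with weight $\varepsilon$ for each arc $(r,k)$. It stays home with the remaining weight, which is at least $3/8$.
- Item $h$ stays home with weight $\eta$. With weight $1-\eta$ it is set up and produced in period $T$.

The total setup in a period of a vertex slot is at most $1-1/n+(1/n+n\varepsilon)/2\le1$. In the slot of $h$ it is $\eta+1/2\le1$. Since $z\le y$, the point has the stated properties.

Suppose the required ordering exists. Put $s$ below it and $h$ above it, use each item's slot as its junction, and put all other unskipped periods in $W_r$. The left-hand side of (VI) is at most $K\varepsilon+1-\eta<1$, so the inequality is violated.

Conversely, take a violated inequality (VI). Let $b$ be its highest item that does not have its own slot as its junction; the lowest item qualifies, so $b$ exists. Let $H$ be the set of items above $b$.

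Outside its own slot each item has $w=y=z$, so every unskipped visit is charged in full. The home weight of $b$ is also charged. Indeed, either the second period of its slot is in $W_b\cup Y_b$, or the first is in $Y_b\cup Z_b$. Thus $f_b$ is at least 1 minus the weight of its visits to slots of $H$. In particular, $b\ne h$.

If $h\notin H$, each $r\in H$ has $f_r\ge1/n$, while $f_b\ge1-|H|/n$. There is then no violation. So $h\in H$ and $f_h\ge1-\eta$, and the other items together contribute less than $\eta$.

This forces $b=s$, since a vertex would be charged at least $3/8$. It also forces every vertex into $H$, since otherwise $f_s\ge1/n$. Each arc from a higher to a lower vertex contributes $\varepsilon$, so there are at most $K$ such arcs. ∎

## 5. Facets

Call a basic inequality *regular* if:

- the demands are well spaced, and $q_r<n_r$ for all $r\in R$;
- $Q$ is nonempty and consists of all items outside $R$;
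- every junction has length at least 2, and at least one period separates any two junctions.

Let node $v$ own junctions of lengths $L_1\le\dots\le L_\nu$, where $\nu\ge1$. We call $v$ *critical* if, for some $g$,
$$U_v+1=L_1+\dots+L_g\qquad\text{and}\qquad L_g=L_\nu .$$
A *star* is a tree in which the root owns at least one junction and all items are leaves without junctions.

**Theorem 5.** *Let (NJ) be basic and regular.*

*(a) Suppose that $|R|\ge2$, that the leaves own no junctions, that all other nodes are critical, and that $u_r\ge|B|-1$ whenever item $r$ owns junction $B$. Then (NJ) defines a facet of both $\operatorname{conv}X^*$ and $\operatorname{conv}X$.*

*(b) For a star, (NJ) defines a facet of $\operatorname{conv}X^*$ if and only if $|R|\ge2$ and the root is critical.*

**Proof of (a).** A *core* of a critical node $v$ is a set of $g$ shortest junctions of $v$. It has $U_v+1$ periods. Every junction of $v$ belongs to some core, and the junctions outside a core have length $L_\nu$. The hypotheses give $u_r\ge1$ for all $r\in R$. As $\kappa_v(U_v)=g-1$, the recursion gives
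$$u_r=m_r-(\nu-g)(L_\nu-1)\ \text{ at a critical item},\qquad \delta=-(\nu-g)(L_\nu-1)\ \text{ at the root}.$$

Call a schedule *tight* if $F=\delta$. The schedule $\sigma_0$ given by Lemma 1, with all junctions idle, has $F=\sum m_r>\delta$. So the face is proper. We use three constructions.

*Type I.* For every critical node $v$, choose a core and leave one of its periods idle. We call this period the *hole*. Fill the rest of the core, in any order, with $u_r$ units of each child $r$. In each junction outside the core, set up the owner throughout and produce it in all periods but the first. At the root, set up an item of $Q$ instead, without producing.

Each $r\in R$ now has $m_r$ units in junctions. Meet the other demands by Lemma 1. The schedule is tight. We are free to choose the holes, and to keep two periods outside the junctions idle.

*Type II.* Let $v$ be an ancestor of $r$, and let $a,b$ be two periods of a core of $v$. Start from Type I and remove one unit of $r$ from the core of its parent, which then has two idle periods.

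If that parent is not $v$, rearrange its core so that the idle periods are the first two of a junction. Set up the parent in both, and produce in the second a unit of the parent taken from the next core up the tree. Repeat until the core of $v$ has two idle periods, and rearrange that core so that they are $a$ and $b$.

No step changes $F$. We denote the result by $\sigma(r,v,a,b)$. It lacks one unit of $r$, and it becomes a schedule when that unit is made in any idle period up to $t_{r,q_r}$. Cores that were not altered keep their freely chosen holes.

*Type III.* Let item $r$ own $B=\{b_0,\dots,b_l\}$, and let $1\le j\le l$. Start from Type I with hole $b_0$. Exchange the units in $b_1,\dots,b_j$ with $j$ units of $r$ from the core of its parent, which is possible since $u_r\ge l$. Set up $r$ in $b_0$. The schedule is tight.

Call $(k,i)$ an *owner pair* if $k\in R$ and $i\in O_k$, or if $k\in Q$ and $i\in O_0$. In the coordinates $(w,y,x)$,
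$$F=\sum_{r\in R}\big[w_r(N_r)+y_r(O_r)-j_r\big]-\sum_{\text{owner pairs}}x_{ki}.$$
Adding a setup for $k$ in an idle period $i$ cannot increase $F$, unless $k\in R$ and $i\in O_k$. With that exception, Theorem 1 shows that it preserves tightness.

Suppose that $\pi=\sum(\alpha_{ki}w_{ki}+\beta_{ki}y_{ki}+\gamma_{ki}x_{ki})$ is constant on the tight schedules. It suffices to show that $\pi$ is a multiple of $F$, up to a constant and the equations
$$w_k([1,T])=n_k,\qquad w_{ki}=0\ \ (i>t_{k,n_k}),\qquad x_{k1}=0. \tag{3}$$

*Step 1: if $(k,i)$ is not an owner pair, then $\beta_{ki}=0$ and, for $i\ge2$, $\gamma_{ki}=0$.*

We use downward induction on $i$. Adding a setup for $k$ to a tight schedule in which $i$ is idle gives
$$\beta_{ki}+\gamma_{ki}\,y_{k,i-1}+\gamma_{k,i+1}\,y_{k,i+1}=0. \tag{4}$$
The last term is absent for $i=T$, and it vanishes by induction unless $(k,i+1)$ is an owner pair. In that event, $i$ is the first period of a junction and will be its hole in case (i) below. Period $i+1$ then holds a descendant of the owner, so $y_{k,i+1}=0$.

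It remains to realize both values of $y_{k,i-1}$ in tight schedules with $i$ idle. For $i=1$ only the value 0 is needed.

(i) *Period $i-1$ is in no junction.* Use Type I with $i-1$ and $i$ idle, with and without an added setup for $k$ in $i-1$.

(ii) *Period $i-1$ is in a junction and $i$ is not.* Type I with hole $i-1$ gives the value 0. For the value 1, use Type III with $j=l$ if $k\in R$ owns the junction. Otherwise add a setup for $k$ in the hole.

(iii) *Both periods are in a junction of an item $v$.* Then $k\ne v$. Take $\sigma(r,v,i-1,i)$ for a child $r$ of $v$, and make the missing unit in the hole of the root. Use this tight schedule with and without a setup for $k$ in $i-1$.

(iv) *Both periods are in a junction of the root.* Then $k\in R$. Take $\sigma(r,0,i-1,i)$ and make the missing unit in $i-1$. Do this once with $r=k$ and once with $r\ne k$, which is possible since $|R|\ge2$.

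This proves the claim. Equation (4) also applies to $k\in Q$ and $i\in O_0$. Using Type I with hole $i$, it gives $\beta_{ki}=0$ for these pairs too.

*Step 2: production that $F$ does not charge.*

For $k\in R$, let $D_k=(t_{k,q_k},t_{k,n_k}]$. For $k\in Q$, let $D_k=[1,t_{k,n_k}]$ and $G_k=\emptyset$. Fix $b\in D_k$ outside the junctions, and take any other $a\in G_k\cup D_k$.

In a Type I schedule with $a$ and $b$ idle, move the last unit of $k$, with its setup, to $a$ or to $b$. Both results are tight, so $\alpha_{ka}=\alpha_{kb}$ by Step 1. Using (3), we may assume that $\alpha_{ka}=0$ on $G_k\cup D_k$.

*Step 3: production that $F$ charges.*

Let $r\in R$, $a\in N_r\cup O_r$, $k\in Q$ and $i\in O_0$. Since $a$ lies in no junction of an ancestor of $r$, we can choose $\sigma(r,0,i-1,i)$ with $a$ idle. Complete it in two ways:

- make the missing unit in $i-1$; or
- make it in $a$, and set up $k$ in $i-1$ and $i$.

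The second completion changes $F$ by $1-1=0$, so both are tight. Comparing them gives $\alpha_{ra}+\beta_{ra}=-\gamma_{ki}$.

The choices were arbitrary, so all these numbers have a common value $\lambda$. By Step 1, $\alpha_{ra}=\lambda$ for $a\in N_r$.

*Step 4: owner pairs of items in $R$.*

Compare a Type III schedule with the Type I schedule from which it came. By Steps 1 and 2, the sum of $\alpha_{ra}+\beta_{ra}+\gamma_{ra}$ over $a=b_1,\dots,b_j$ is zero. This holds for every $j$, so each summand is zero. Step 3 then gives $\gamma_{ra}=-\lambda$ on $O_r$.

In the Type III schedule, move the unit made in $b_j$ to the hole of the parent of $r$, but keep the setup in $b_j$. The result is tight, so $\alpha_{r,b_j}=0$. Hence $\beta_{r,b_j}=\lambda$.

Thus $\pi=\lambda F$ up to a constant and (3), and (NJ) defines a facet of $\operatorname{conv}X^*$.

On $X$, the equations $x_{k1}=0$ are not available. Take a Type I schedule with period 1 idle and raise $z_{k1}$ to 1. This point lies in $X$ and has $F=\delta$, so $\gamma_{k1}=0$ for any $\pi$ that is constant on the face of $\operatorname{conv}X$. That face is therefore a facet too. ∎

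**Proof of (b).** Sufficiency follows from (a). For necessity, we give in each case a valid inequality for $X^*$ with three properties: it is an equality on all tight schedules, it is an equality at some schedule that is not tight, and it is strict at some schedule. The face of (NJ) is then strictly contained in a proper face. Note that $\sigma_0$ has $F=U_0>\delta$. Fix $r\in R$; if $R$ is empty, every root junction is occupied in every tight schedule, and the inequality of Case 2 serves, with the added setup given to an item of $Q$.

*Case 1: $U_0+1$ is not of the form $L_1+\dots+L_g$.* Then $\kappa_0(U_0+1)=\kappa_0(U_0)$. At a schedule with $w_r([1,t_{r,q_r}])>q_r$, condition (S) holds with $m_r+1$ in place of $m_r$, and the proof of Theorem 1 gives $F\ge\delta+1$. So $w_r([1,t_{r,q_r}])\ge q_r$ is an equality on all tight schedules. It is also an equality at $\sigma_0$. It becomes strict if the last unit of $r$ is moved into a junction.

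In the remaining cases, $U_0+1=L_1+\dots+L_g$. For a star, the proof of Theorem 1 shows that $F$ is at least $U_0$ minus the number of tokens in junctions. A tight schedule therefore has $g-1$ full junctions, and exactly one period without a token in each other junction.

*Case 2: $L_\nu>L_g$.* Suppose that a tight schedule has an idle period $i$ in a longest junction. By (∗), the other $L_\nu-1$ periods of this junction hold guest tokens. Together with the full junctions, this requires at least $L_1+\dots+L_{g-1}+L_\nu-1>U_0$ guest tokens, which is impossible. So $\sum_ky_{ki}\le1$ is an equality on all tight schedules. It is strict at $\sigma_0$. Adding a setup for $r$ in $i$ makes it an equality without changing $F$.

*Case 3: $R=\{r\}$.* Take $i\in O_0$ and consider the inequality of Constantino (1996),
$$y_{r,i-1}+z_{ri}+\sum_{k\ne r}x_{ki}\le1 .$$
It is valid on $X^*$ because its terms indicate mutually exclusive events. If its left-hand side is zero, then $i$ has no token and $i-1$ has no guest token. By (∗), the junction then has two periods without tokens, so the schedule is not tight. The inequality is strict at $\sigma_0$. Adding a setup for $r$ in $i-1$ makes it an equality without changing $F$. ∎

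**Example 3.** The inequality of Example 2 is a facet whenever it is regular. Next, take an inequality (JI) with basic functions $e_r$, with $p\ge3$, and with $l_r=m_{r-1}$ for all $r\ge2$. This includes every basic inequality (VI) with $p\ge3$. Strengthen it as in Proposition 1, and put all unused items in $Q$. Then $u_r=m_r\ge l_r$ for $2\le r<p$, and all nodes but the leaf are critical. So the strengthened inequality is a facet whenever it is regular.

**Remark.** Since $F$ is not constant, the proof of (a) shows that (3) generates all equations of $\operatorname{conv}X^*$. Any inequality in $\ge$ form that defines one of these facets therefore involves several items, involves production variables, and has a negative coefficient on some $y_{ki}$. A finite family of valid inequalities implies a facet only if one of its members defines that facet. Hence these facets do not follow from any combination of single item inequalities, valid inequalities in $y$ and $z$ alone, and valid inequalities with nonnegative coefficients. The last group contains all valid junction and junction skip inequalities of Magnanti and Sastry.

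Our final result shows that no compact reformulation implies the new facets either. It uses two known facts about the perfect matching polytope of the complete graph on $n$ vertices, with $n$ even.

- It is described by $\xi\ge0$, the degree equations, and $\xi(E(R))\le(|R|-1)/2$ for odd vertex sets $R$, where $E(R)$ is the set of edges inside $R$ (Edmonds 1965).
- Every linear extended formulation of it has $2^{\Omega(n)}$ inequalities (Rothvoss 2017).

For lower bounds of this kind in another scheduling model, see Tiwary, Verdugo and Wiese (2019).

**Theorem 6.** *For every odd $P\ge5$ there is an instance with $T=O(P^2)$ and the following property. If the projection of a linear system contains $X^*$ and satisfies all star facets of Theorem 5, then the system has $2^{\Omega(P)}$ inequalities.*

**Proof.** Let $n=P-1$, and identify items $1,\dots,n$ with the vertices. For each edge $e$, reserve two consecutive periods $B_e$, followed by an unused period. Append two stretches of $P+2$ periods, and give every item one demand at the end of each stretch.

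A perfect matching defines a schedule as follows. If $e$ is in the matching, produce its two endpoints in $B_e$, in a fixed order. Otherwise set up item $P$ throughout $B_e$. Meet the remaining demands in fixed periods of their own stretches. This schedule is an affine function $\phi(\xi)$ of the incidence vector $\xi$: in $B_e$, the two alternatives have weights $\xi_e$ and $1-\xi_e$.

For an odd vertex set $R$ with $|R|\ge3$, take the star with $j_r=0$, $q_r=1$, all other items in $Q$, and root junctions $B_e$ for $e\in E(R)$. It is regular, and its root is critical with $g=(|R|+1)/2$. So it defines a facet, with $\delta=(|R|+1)/2-|E(R)|$.

If $\xi$ satisfies the degree equations, then
$$F(\phi(\xi))=\big(|R|-2\xi(E(R))\big)-\big(|E(R)|-\xi(E(R))\big).$$
Thus $F\ge\delta$ is exactly the inequality $\xi(E(R))\le(|R|-1)/2$.

Add to the given system the equations $(w,y,z)=\phi(\xi)$, the degree equations, and $\xi\ge0$. By Edmonds' theorem, the result is an extended formulation of the perfect matching polytope. Only $\binom n2$ inequalities were added, so Rothvoss' bound gives the claim. ∎

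## 6. Future Directions

Our facet conditions are proved necessary only for regular stars. A characterization for deeper trees, or for functions $e_r$ that are not basic, remains open. Theorem 1 allows junctions in different demand intervals of an item, but we have not determined the best right-hand side in that case.

Theorem 4 concerns the class (VI). It does not settle the complexity of separating the larger class (NJ) when the number of junctions is unbounded. We have also not tested the inequalities computationally. Stars with one junction, which Theorem 3 separates exactly over all sets of items, are a natural place to begin.
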